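# Does Gradient Descent Overfit Benignly in High-dimensional ReLU Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai et al. (2026) related the limit of gradient descent (GD) for shallow ReLU regression to the minimum-$\ell_2$-norm solution on nearly orthogonal features. On such features no target can be learned. We add finitely many informative directions, which gives a model where linear regression overfits benignly, and determine the GD limit for networks of any fixed width. The labels come from a teacher network with small noise of variance $\tau^2$, and the initialization is any from which population GD finds the teacher. We prove that GD with a constant step size converges, and that its excess risk is $K\tau^4+O(\tau^5)$ for an explicit $K$. For almost every teacher with at least two neurons, $K>0$. This includes cases where GD interpolates exactly, so the overfitting is not benign. For linearly independent teacher neurons, the minimum-norm solution is much worse: its excess risk stays bounded away from zero as $\tau\downarrow0$. Finally, for two neurons and a one-dimensional linear target, we treat small initialization and every noise level, and obtain the limiting excess risk $(\tau-\arctan\tau)^2/\pi^2$.

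## 1 Introduction

The implicit bias of an optimization algorithm matters because it decides how an overparameterized model predicts on new data. In linear regression both halves of this question are understood. GD from zero finds the minimum-$\ell_2$-norm interpolator. That interpolator is consistent when the covariance has a few strong directions and a long, flat tail (Bartlett et al., 2020). The strong directions carry the signal, and the tail absorbs the noise.

Lai et al. (2026) made progress on the first half for ReLU networks. They identified the GD limit for one and two neurons, and for more neurons under a special initialization, and they bounded its distance to the minimum-norm solution. They assume, however, that the whole spectrum is flat. In the notation of Section 2, their limit has mean squared prediction $O(n/d_\infty)\to0$ on a fresh input. Once informative directions are added, the examples are strongly correlated and activation patterns keep changing during training. Does GD still behave like the minimum-norm solution? Does it still overfit benignly? We answer both questions in the negative.

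**Our contributions:** First, we prove that GD converges at every fixed width and compute its limit to second order in the noise (Theorem 1). GD first learns the teacher and then memorizes the noise. Memorization switches some neurons off on some examples, and this displaces the learned weights by an explicit matrix of order $\tau^2$, however large the sample is. The displacement is generically nonzero (Proposition 1), even when every label is fit exactly (Proposition 2). Second, we separate GD from the minimum-norm solution in test error (Theorem 2). Third, we solve a two-neuron problem at every noise level (Theorem 3).

**Our techniques in a nutshell:** We use the primal-dual representation of Lai et al. (2026), which builds on Ji and Telgarsky (2021). We do not track activation patterns. We show instead that the dual variable of one example is stable for all time under arbitrary bounded perturbations, however often its neurons switch. A conservation law then reduces GD to a stable linear system, driven by the few examples near a kink of the network. Applying the same estimates to the asymptotic oscillation of the iterates shows that this oscillation is zero. This gives convergence without a descent lemma.

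### 1.1 Related Work

Vardi and Shamir (2021) showed that no nontrivial regularizer describes ReLU regression on worst-case data. Positive results on convergence or implicit bias are known for orthogonal inputs (Boursier et al., 2022; Town et al., 2026) and nearly orthogonal inputs (Dana et al., 2025; Lai et al., 2026).

Our data model is a version of the junk-features model of Zhou et al. (2020). The closest statistical work is Shamir (2022). He showed that minimum-norm interpolation in such models solves a distorted low-dimensional problem, and that it is generally inconsistent for single neurons. The proof of Theorem 2 uses this idea. For one strictly monotone neuron, an interpolating GD limit in the data span is automatically the minimum-norm solution. For ReLU networks it is not, so Theorems 1 and 3 require an analysis of the dynamics.

| Setting | Predictor | Conclusion |
|---|---|---|
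| Linear model, spiked covariance (Bartlett et al., 2020) | GD, equal to minimum norm | consistent |
| One neuron, spiked covariance (Shamir, 2022) | minimum norm | generally inconsistent |
| ReLU network, flat covariance (Lai et al., 2026) | GD | limit identified, no learning |
| **ReLU network, spiked covariance (this work)** | **GD** | **excess risk $K\tau^4+O(\tau^5)$** |

Montanari and Urbani (2025) used dynamical mean field theory to predict that memorization follows feature learning and then degrades it, in wide networks with isotropic inputs. Boursier and Flammarion (2024) showed that, with many samples, ReLU networks on linear data can stop near a two-neuron least-squares fit. Other results on overfitting in networks concern classification (Frei et al., 2022; Kornowski et al., 2023) or univariate minimum-norm interpolation (Joshi et al., 2023). We know of no earlier rigorous formula for the test error of a GD-trained multi-neuron ReLU regression model that memorizes noise outside the kernel regime.

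**Notation:** We write $|\cdot|$ for the $\ell_1$-norm on $\mathbb R^m$ and $\|\cdot\|$ for the Euclidean or Frobenius norm. The average over the $n$ examples is $\hat{\mathbb E}$, and $\|a\|_n=(\hat{\mathbb E}|a|^2)^{1/2}$. For a bounded sequence, $\operatorname{osc}(a)$ is the limit superior of the norm of $a^t-a^{t'}$ as $t,t'\to\infty$. We set $0/0=0$. "With high probability" (w.h.p.) and $o_P(1)$ refer to $n\to\infty$, with the noise level and the step-size constant fixed. Unless stated otherwise, the constants $c,C>0$ depend only on the teacher and on $\Lambda$ below.

## 2 Problem Setup

An input is $x=(u,v)$. The head $u\sim\mathcal N(0,\Lambda)$ lies in $\mathbb R^p$, and the tail $v\sim\mathcal N(0,\operatorname{diag}(\lambda))$ is independent of it. The dimension $p$ and the matrix $\Lambda\succ0$ are fixed, while $\lambda$ depends on $n$. Put
$$\kappa=\|\lambda\|_1/n,\qquad d_2=\|\lambda\|_1^2/\|\lambda\|_2^2,\qquad d_\infty=\|\lambda\|_1/\|\lambda\|_\infty .$$

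**Assumption 1 (High-dimensional tail).** $\kappa\to0$, $d_2/n^2\to\infty$ and $d_\infty/n^{3/2}\to\infty$.

The last two conditions are an asymptotic form of the assumption of Lai et al., imposed on the tail only. One example is $v\sim\mathcal N(0,I_d/d)$ with $d\gg n^2$. Under Assumption 1, minimum-norm linear regression with a linear target is consistent (Bartlett et al., 2020).

**ReLU models.** Fix signs $s_1,\dots,s_m\in\{\pm1\}$ and let $\sigma(z)=\max\{z,0\}$. For $b\in\mathbb R^m$ define
$$F(b)=\sum_k s_k\sigma(b_k),\qquad J(b)=(s_k\mathbb 1\{b_k>0\})_{k\le m},\qquad N(b)=\#\{k:b_k>0\}.$$
The network is $x\mapsto F(Wx)$, where $Wx=\Theta u+Zv$. The $n$ examples are i.i.d., with labels
$$y=F(b)+e,\qquad b=\Theta^*u,\qquad e=\tau\varepsilon ,$$
where $\varepsilon\sim\mathcal N(0,1)$ is independent of $x$. The excess risk is $\mathcal E(W)=\mathbb E_x(F(Wx)-F(\Theta^*u))^2$.

**Assumption 2 (Teacher).** The rows $\theta_k^*$ of $\Theta^*$ are nonzero, and no row is a multiple of another.

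**Gradient descent and primal-dual representation.** We run GD on $\frac12\sum_i(y_i-F(Wx_i))^2$ with step size $\gamma/n$, which has the order of the inverse top eigenvalue of the Gram matrix:
$$W^{t+1}=W^t+\gamma\,\hat{\mathbb E}[g^tx^\top],\qquad g_i^t=r_i^tJ(\beta_i^t),\qquad r_i^t=y_i-F(\beta_i^t),\qquad \beta_i^t=W^tx_i .$$
The $\beta_i^t$ are the primal variables. With $h=\gamma\kappa$, the dual variables are $\alpha_i^t=h\sum_{t'<t}g_i^{t'}\in\mathbb R^m$, so that $W^t=W^0+\|\lambda\|_1^{-1}\sum_i\alpha_i^tx_i^\top$. Let $E_{ij}=v_i^\top v_j/\|\lambda\|_1-\mathbb 1\{i=j\}$. Then
$$\beta_i^t=\Theta^tu_i+\alpha_i^t+\zeta_i^t,\qquad \zeta_i^t=Z^0v_i+\sum_jE_{ij}\alpha_j^t, \tag{1}$$
$$\hat{\mathbb E}[\alpha^tu^\top]=\kappa(\Theta^t-\Theta^0). \tag{2}$$
We call (2) the conservation law.

By Hsu et al. (2021, Lemma 8), in the form of Lai et al. (2026, Corollary 1), $\|E\|_{\rm op}\le C\max\{\sqrt{n/d_2},\,n/d_\infty\}$ with probability at least $1-2e^{-cn}$. Hence $\delta:=\sqrt n\|E\|_{\rm op}=o_P(1)$. Cauchy–Schwarz and the formula for $W^t$ give, for any $(a_j)$ and a fresh tail $v$,
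$$\sum_j|E_{ij}||a_j|\le\delta\|a\|_n,\qquad \mathbb E_v|(Z^t-Z^0)v|^2\le m(1+\delta)\frac n{d_\infty}\|\alpha^t\|_n^2. \tag{3}$$

Population GD is the sequence $\bar\Theta^{t+1}=\bar\Theta^t+\gamma G(\bar\Theta^t)$ started at $\Theta^0$, where
$$G(\Theta)=\mathbb E[(y-F(\Theta u))J(\Theta u)u^\top].$$
It does not depend on $\tau$.

**Assumption 3 (Initialization).** $W^0$ is deterministic, $\Theta^0$ does not depend on $n$, and $\mathbb E|Z^0v|^2\to0$. The matrices $\bar\Theta^t$ have no zero row and converge to $\Theta^*$.

Thus we assume that the teacher would be learned from unlimited data. By Lemma 5 and (3), early stopping then achieves arbitrarily small excess risk. The starting point may be far from $\Theta^*$, and random initializations are covered by conditioning.

**Minimum-$\ell_2$-norm solution.** We write $W^{\rm mn}$ for any matrix of least Frobenius norm among the global minimizers of the training loss.

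## 3 Implicit Bias of ReLU Models of Any Width Under Gradient Descent

### 3.1 Memorizing a Single Example

Suppose that one example must absorb a residual $e$ while its head preactivation $b$ stays fixed. Its active neurons move at equal speed, and a neuron stops when it reaches zero. This motion is described by
$$\psi_k(a)=\mathbb 1\{b_k>0\}\max\{s_ka,-b_k\},\qquad S(a)=\sum_ks_k\psi_k(a)=F(b+\psi(a))-F(b).$$
Each $s_k\psi_k$ is continuous, piecewise linear and nondecreasing. Hence $|\psi(a)-\psi(a')|=|S(a)-S(a')|$, and the range of $S$ is a closed interval containing $0$. Let $\bar e$ be the point of this interval nearest to $e$, and define
$$\mu(b,e)=\psi(a)\quad\text{for any }a\text{ with }S(a)=\bar e .$$
We have $|\mu|\le|e|$. If $\min_k|b_k|>|e|$, then $\mu=eJ/N$. This expression is odd in $e$, but near a kink $\mu$ is not. The asymmetry is the source of the bias.

Let $J^l$ be $J(b)$ with coordinate $l$ set to zero, and let $N^l=|J^l|$. Put $\Gamma^l=\mathbf e_l-s_lJ^l/N^l$, where $\mathbf e_l$ is the $l$-th basis vector. With $\phi=J(b)u^\top$ and $\|\theta\|_\Lambda^2=\theta^\top\Lambda\theta$, define an $m\times p$ matrix $B$ and two operators on $m\times p$ matrices:
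$$B=\frac1{4\sqrt{2\pi}}\sum_{l=1}^m\frac1{\|\theta_l^*\|_\Lambda}\,\mathbb E\Big[\frac{\Gamma^lu^\top}{(N^l+1)^2}\,\Big|\,b_l=0\Big],$$
$$M\Delta=\mathbb E[\langle\phi,\Delta\rangle\phi],\qquad H\Delta=\mathbb E[\langle\phi,\Delta\rangle\phi/N].$$

**Lemma 1.** *Under Assumption 2, $0\prec M/m\preceq H\preceq M$ and $\mathbb E[\mu(b,e)u^\top]=\tau^2B+O(\tau^3)$. Moreover, for small $\gamma$, the matrices $\Theta^0$ allowed by Assumption 3 form an open set containing $\Theta^*$.*

### 3.2 High-dimensional Implicit Bias and Test Error

**Theorem 1.** *Under Assumptions 1 and 2, there are $\gamma_0,\tau_0,C>0$ with the following property. Fix $0<\gamma\le\gamma_0$, $0<\tau\le\tau_0$ and an initialization satisfying Assumption 3. Then w.h.p.:*

*(a) $W^t$ converges to a limit $W^\infty$. At the limit, each example is either fit exactly or inactive at every neuron.*

*(b) The limit satisfies*
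$$\|\Theta^\infty-\Theta^*-\tau^2H^{-1}B\|\le C\tau^3,\qquad \hat{\mathbb E}|\alpha^\infty-\mu(b,e)|\le C\tau^2.$$

*(c) With $K=\langle H^{-1}B,MH^{-1}B\rangle$,*
$$|\mathcal E(W^\infty)-K\tau^4|\le C\tau^5 .$$

For $m=1$ we have $B=0$, so the excess risk is of smaller order. For $\sigma(u_1)+\sigma(u_2)$ with $\Lambda=I_2$, the formula gives $B=-\frac1{32\pi}\begin{pmatrix}1&3\\3&1\end{pmatrix}$. A nonzero bias is the typical case.

**Proposition 1.** *Let $m\ge2$ and let Assumption 2 hold. If at least $m-1$ of the signs agree, then $K>0$. For arbitrary signs and row directions, $K>0$ for Lebesgue-almost every choice of the row norms.*

The bias persists when the data are fit perfectly. Call a teacher *two-sided* if every $u\ne0$ activates a neuron of each sign. For example, take $p=2$, positive neurons at angles $0^\circ,120^\circ,240^\circ$, and negative neurons at $30^\circ,150^\circ,270^\circ$, with any norms.

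**Proposition 2.** *In Theorem 1, suppose that the teacher is two-sided and $\tau_0$ is small enough. Then $W^\infty$ fits all but $o_P(n)$ labels exactly. If also $Z^0=0$, $\|\lambda\|_1=O(1)$ and $d_\infty\ge n^4$, then w.h.p. it fits every label exactly.*

These results are proved in Appendix B. For almost every two-sided teacher they give a complete picture at small noise. GD passes through a nearly optimal predictor, converges to an interpolator, and ends with positive excess risk.

### 3.3 Separation from the Minimum-$\ell_2$-norm Solution

**Theorem 2.** *Let Assumption 1 hold, and let the rows of $\Theta^*$ be linearly independent. There are $c,\tau_0>0$ such that, for each $0<\tau\le\tau_0$, w.h.p. every minimum-norm solution satisfies*
$$\|\Theta^{\rm mn}-\Theta^*\|\ge c\qquad\text{and}\qquad\mathcal E(W^{\rm mn})\ge c .$$

The proof is in Appendix C. The constant $c$ does not depend on $\tau$, whereas GD has excess risk $O(\tau^4)$ on the same data. These teachers are inactive on a cone of positive probability. The minimum-norm solution distorts its neurons to make the noise in that cone cheaper to fit. GD leaves most of that noise unfit.

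## 4 Implicit Bias of Two ReLU Models at Every Noise Level

Take $p=1$, $\Lambda=1$, $m=2$, $s=(1,-1)$ and $\Theta^*=(1,-1)^\top$. The labels are then $y=u+\tau\varepsilon$, the basic example of benign overfitting in linear regression.

**Theorem 3.** *Let Assumption 1 hold. For every $\tau>0$ there is $\gamma_0>0$ with the following property. Fix $0<\gamma\le\gamma_0$ and any $\Theta^0$ with nonzero entries and $|\Theta^0|\le\gamma/4$. Let $Z^0$ be deterministic with $\mathbb E|Z^0v|^2\to0$. Put $c_\tau=1+(\tau-\arctan\tau)/\pi$. Then*
$$\limsup_{t\to\infty}\|\Theta^t-c_\tau\Theta^*\|=o_P(1),\qquad \limsup_{t\to\infty}\Big|\mathcal E(W^t)-\frac{(\tau-\arctan\tau)^2}{\pi^2}\Big|=o_P(1).$$

The proof is in Appendix D. The ReLU parameterization therefore inflates the slope at every noise level. The excess risk is asymptotic to $\tau^6/(9\pi^2)$ for small $\tau$ and to $\tau^2/\pi^2$ for large $\tau$.

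## 5 Main Proof Ideas

By (1), an example sees the rest of the sample only through $\Theta^tu_i+\zeta_i^t$. Even if this quantity stays close to $b_i$, it can switch neurons on and off indefinitely. Each switch could push $\alpha_i^t$ along a level set of $F$, where the loss provides no restoring force. The first key lemma shows that these pushes cannot accumulate.

**Lemma 2 (No drift).** *Let $R>0$. Let $z^t\in\mathbb R^m$ satisfy $z_k^{t+1}=z_k^t+s_kD_k^tw^t$, with scalars $|w^t|\le R$ and $D_k^t\in\{0,1\}$. Suppose that $D_k^t=1$ when $z_k^t>R$, that $D_k^t=0$ when $z_k^t<-R$, and that $|F(z^t)-F(z^0)|\le R$ for all $t$. Then $|z^t-z^0|\le C_mR$ for all $t$.*

This yields a description of one example that is uniform in time.

**Lemma 3 (One example).** *Let $0<h\le1/m$, $\alpha^0=0$, and*
$$\beta^t=b+\alpha^t+\omega^t,\qquad g^t=(F(b)+e-F(\beta^t))J(\beta^t),\qquad\alpha^{t+1}=\alpha^t+hg^t ,$$
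*where the $\omega^t$ are arbitrary vectors with $|\omega^t|\le\rho$. With $C$ depending only on $m$:*

*(a) $|\alpha^t|+|g^t|\le C(|e|+\rho)$ for all $t$.*

*(b) $\operatorname{osc}(\alpha)+\limsup_t|g^t|\le C\rho$.*

*(c) If $\min_k|b_k|>\rho$, then $\limsup_t|\alpha^t-\mu(b,e)|\le C(\rho+h|e|)$.*

*(d) If $s_ke\ge0$, then $\alpha_k^t\ge-C\rho$ for all $t$.*

Examples far from every kink respond linearly to the error $\Delta^t=\Theta^t-\Theta^*$. The resulting system has two time scales, $1/\gamma$ and $1/h$. It is stable uniformly in their ratio. Let $\hat M,\hat H$ be the empirical versions of $M,H$, and write $J_i=J(b_i)$ and $N_i=N(b_i)$.

**Lemma 4 (Linear response).** *Suppose that $cI\preceq\hat H\preceq\hat M\preceq CI$, that $\kappa\le1$, and that $\gamma$ is small enough. Let $q_i^0=0$ and*
$$\Delta^{t+1}=\Delta^t+\gamma\big(-\hat M\Delta^t+\hat{\mathbb E}[(N-1)q^t\phi]+f^t\big), \tag{4}$$
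$$q_i^{t+1}=(1-hN_i)q_i^t+h\langle\phi_i,\Delta^t\rangle. \tag{5}$$
*Then $\|\Delta^t\|\le C(\|\Delta^0\|+\max_{t'<t}\|f^{t'}\|)$. If $f$ is bounded, then $\operatorname{osc}(\Delta)\le C\operatorname{osc}(f)$.*

**Proof sketch of Theorem 1:** After a fixed number of steps, $\Delta^t$ is small and almost nothing has been memorized. From then on, only a fraction $O(\tau)$ of the examples can meet a kink, and each has a dual variable of size $O(\tau)$. They force (4) by $O(\tau^2)$, so $\Delta^t=O(\tau^2)$ for all time. The same count with Lemma 3(b) gives $\operatorname{osc}(\Delta)\le C\tau\operatorname{osc}(\Delta)$, and hence convergence. At the limit, Lemma 3(c) turns the conservation law into $H\Delta^\infty=\mathbb E[\mu u^\top]+O(\tau^3)$.

## 6 Discussion

In linear regression, the tail stores label noise linearly, so centered noise averages out. A ReLU network stores positive and negative residuals differently near its kinks. The conservation law passes this asymmetry on to the learned neurons, and Theorem 1 computes its cost.

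The results have limits. The output weights are fixed, as in Lai et al. (2026). The student has the teacher's width and signs, and $m$ and $p$ do not grow with $n$. Theorem 1 needs small noise and successful population dynamics. Theorem 3 removes those two conditions for one model, where it controls all late iterates but does not assert that they converge. It remains open whether spare neurons or trained output weights remove the bias.

# Appendix

## A Proofs of the Key Lemmas

### A.1 Proof of Lemma 2 (No Drift)

Coordinates that start below $-R$ never move, and we discard them. The others stay at least $-2R$.

Consider the $m+1$ disjoint intervals $(A,(m+3)A]$ with $A=2R(m+3)^j$, $0\le j\le m$. One of them contains no $z_k^0$. Fix this $A$. Call $k$ *high* if $z_k^0>(m+3)A$ and *low* if $z_k^0\le A$.

Put $a^t=\sum_{t'<t}w^{t'}$. A low coordinate that exceeds $A$ at time $t$ has been active since the last time it was at most $A$, because at that time it exceeded $A-R\ge R$. Hence
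$$z_k^t\le A+\max_{t'\le t}s_k(a^t-a^{t'})\qquad(k\text{ low}). \tag{6}$$

*Case 1: some coordinate is high.* We show by induction that $|a^t|\le(m+1)A$. If this holds before time $t$, every high coordinate has always been active, and $z_k^t=z_k^0+s_ka^t>0$.

Suppose that $a^t>(m+1)A$. Then $a^t$ is a running maximum, so (6) gives $z_k^t\le A$ for each low $k$ with $s_k=-1$. Every low coordinate therefore contributes at least $-A$ to $F(z^t)-F(z^0)$. Every high coordinate contributes $a^t$. Thus $F(z^t)-F(z^0)\ge a^t-mA>R$, a contradiction. The case $a^t<-(m+1)A$ is symmetric.

The bound on $a^t$ controls the high coordinates, and (6) controls the low ones.

*Case 2: every coordinate is low.* Then $|F(z^t)|\le(m+1)A$. Let $P^t$ and $Q^t$ be the maxima of $\sigma(z_k^t)$ over the positive and the negative neurons, with an empty maximum equal to zero.

If both exceed $2R$, the maximizers are active and all inactive coordinates are at most $R$. Hence $P^{t+1}=P^t+w^t$ and $Q^{t+1}=Q^t-w^t$, and the sum is unchanged. Otherwise the smaller one is at most $A$, so the larger one is at most $(2m+1)A$. Then $P^{t+1}+Q^{t+1}\le(2m+3)A$. Since $P^0+Q^0\le2A$, we get $P^t+Q^t\le(2m+3)A$ for all $t$. ∎

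### A.2 Proof of Lemma 3 (One Example)

Put $z^t=b+\alpha^t$, $r^t=F(b)+e-F(\beta^t)$ and $\bar r^t=F(b)+e-F(z^t)$. Then $|r^t-\bar r^t|\le\rho$.

The function $F$ is nondecreasing and 1-Lipschitz in each variable $s_kz_k$. Hence $\bar r^{t+1}=\bar r^t-\nu^tr^t$ for some $\nu^t\in[0,mh]\subset[0,1]$. So $\bar r^{t+1}$ is a convex combination of $\bar r^t$ and a point of $[-\rho,\rho]$.

**(a)** It follows that $\bar r^t$ stays in the convex hull of $\{e\}\cup[-\rho,\rho]$. Thus $|r^t|\le|e|+2\rho$, and Lemma 2 applies with $w^t=hr^t$ and $R=2(|e|+\rho)$. If $R=0$, nothing moves.

For the other parts we may assume $e\ge0$, by changing the signs of $e$ and of all the $s_k$. Let $t_1\le\infty$ be the first time that $|\bar r^t|\le\rho$. For $t<t_1$ we have $\rho<\bar r^t\le e$ and $0<r^t\le2e$. During this phase $\bar r^t$ is nonincreasing and each $s_k\alpha_k^t$ is nondecreasing. If $t_1<\infty$, applying (a) to the sequence restarted at $t_1$ gives
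$$|\alpha^t-\alpha^{t_1}|+|g^t|\le C\rho\qquad(t\ge t_1). \tag{7}$$

**(b), (d)** If $t_1=\infty$, each coordinate is monotone and bounded, so $\alpha^t$ converges and $g^t\to0$. Together with (7) and the monotonicity before $t_1$, this proves both parts.

**(c)** Put $\rho'=\rho+he$ and $a^t=h\sum_{t'<t}r^{t'}$. For finite $t\le t_1$ there are three kinds of coordinates.

- If $b_k<-\rho$, then $\alpha_k^t=0=\psi_k(a^t)$.
- If $b_k>\rho$ and $s_k=1$, then $\alpha_k^t=a^t=\psi_k(a^t)$.
- If $b_k>\rho$ and $s_k=-1$, then $z_k^t=b_k-a^t$ up to and including the first time that it is at most $\rho$. From then on $z_k^t\in[-\rho-2he,\rho]$, while $b_k+\psi_k(a^t)\in[0,\rho]$.

Hence $|\alpha^t-\psi(a^t)|\le C\rho'$ and $|\bar r^t-e+S(a^t)|\le C\rho'$. Also,
$$|\psi(a^t)-\mu|=|S(a^t)-\bar e|\le|S(a^t)-e| .$$
With (7), this proves the claim if $t_1<\infty$ or if $\bar r^t\downarrow\rho$.

In the remaining case $\inf_tr^t>0$, so $a^t\to\infty$ and $S(a^t)\to\sup S\le e+C\rho'$. Since $\bar e=\min\{e,\sup S\}$, the claim follows again. ∎

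### A.3 Proof of Lemma 4 (Linear Response)

Only the $q_i$ with $N_i\ge2$ enter (4), so we keep only those. For $X=(\Delta,q)$ define
$$\|X\|_\kappa^2=\kappa\|\Delta\|^2+\hat{\mathbb E}[(N-1)q^2].$$
The recursion reads $X^{t+1}=(I-h\mathcal A)X^t+(\gamma f^t,0)$, where
$$\mathcal AX=\Big(\kappa^{-1}\big(\hat M\Delta-\hat{\mathbb E}[(N-1)q\phi]\big),\ \big(N_iq_i-\langle\phi_i,\Delta\rangle\big)_i\Big).$$
The operator $\mathcal A$ is self-adjoint for this norm. Completing the square gives
$$Q(X):=\langle X,\mathcal AX\rangle_\kappa=\langle\Delta,\hat H\Delta\rangle+\hat{\mathbb E}\Big[\mathbb 1\{N\ge2\}\tfrac{N-1}N\big(Nq-\langle\phi,\Delta\rangle\big)^2\Big].$$
Thus $Q(X)$ is bounded above and below by constant multiples of $\|\Delta\|^2+\hat{\mathbb E}[(N-1)q^2]$. In particular $0\prec h\mathcal A\preceq C\gamma I\preceq I$, and so
$$\|(I-h\mathcal A)X\|_\kappa^2\le\|X\|_\kappa^2-hQ(X).$$

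The first component of $(I-h\mathcal A)X$ has norm at most $C\sqrt{Q(X)}$. Since $\kappa\gamma=h$,
$$\|X^{t+1}\|_\kappa^2\le\|X^t\|_\kappa^2-hQ(X^t)+Ch\|f^t\|\sqrt{Q(X^t)}+h\|f^t\|^2\le(1-ch)\|X^t\|_\kappa^2+Ch\|f^t\|^2 .$$
Directly from (4),
$$\|\Delta^{t+1}\|\le(1-c\gamma)\|\Delta^t\|+C\gamma(\|X^t\|_\kappa+\|f^t\|).$$

These two inequalities prove the first claim. For any initial state they also give $\limsup\|\Delta^t\|\le C\limsup\|f^t\|$. Now let $\bar f$ be a limit point of $f^t$. The system with constant forcing $\bar f$ has a fixed point, because $\mathcal A$ is invertible. Subtracting it proves the second claim. ∎

### A.4 The Early Phase

**Lemma 5.** *Fix $\tau$, a number $a>0$ and a compact set $\mathcal C$ of matrices with no zero row. There is $a'>0$ such that w.h.p., for all $\Theta\in\mathcal C$ and all $(\omega_i)$ with $\|\omega\|_n\le a'$,*
$$\big\|\hat{\mathbb E}[(y-F(\Theta u+\omega))J(\Theta u+\omega)u^\top]-G(\Theta)\big\|\le a .$$
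*Consequently, if $\mathbb E|Z^0v|^2\to0$ and no $\bar\Theta^t$ has a zero row, then for each fixed $t$,*
$$\|\Theta^t-\bar\Theta^t\|+\|\alpha^t\|_n+\|Z^tv\|_n=o_P(1).$$

*Proof.* Fix $\Theta$. The perturbation changes the $i$-th residual by at most $|\omega_i|$. It changes $J$ only if $|\omega_i|>\sqrt{a'}$ or $\min_k|(\Theta u_i)_k|\le\sqrt{a'}$, which w.h.p. concerns a fraction $O(\sqrt{a'})$ of the examples. By Cauchy–Schwarz and the law of large numbers, the error is $O(a'^{1/4})+o_P(1)$, with a constant uniform on $\mathcal C$. Apply this on a finite net of $\mathcal C$, absorb the distance to the net into $\omega$, and use the continuity of $G$ on $\mathcal C$.

The second claim follows by induction on $t$. It uses $\|g^t\|_n=O_P(1)$, $h\to0$, the identity $Z^tv_i=\alpha_i^t+\zeta_i^t$, and (3). ∎

## B Proofs for ReLU Models of Any Width

Put $T=1+|\varepsilon|+\|u\|$. For $a>0$, $0\le j\le3$ and $k\ne l$,
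$$\mathbb E[T^j\mathbb 1\{|b_k|\le aT\}]\le Ca,\qquad \mathbb E[T^j\mathbb 1\{|b_k|,|b_l|\le aT\}]\le Ca^2. \tag{8}$$
It suffices to check this for small $a$. Subtract from $u$ its regression on $b_k$, or on $(b_k,b_l)$, and define $T'$ as $T$ with $u$ replaced by the independent remainder. On the event in question, $T\le2T'$. By Assumption 2, both $b_k$ and $(b_k,b_l)$ have bounded densities, and (8) follows.

### B.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Suppose that $\langle\phi,\Delta\rangle=0$ almost surely. Then $\sum_kJ_k(b)\Delta_k=0$ on each cell cut out by the hyperplanes $\{b_k=0\}$, where $\Delta_k$ is the $k$-th row. These hyperplanes are distinct, so crossing only the $k$-th one gives $\Delta_k=0$. Thus $M\succ0$. The bounds on $H$ hold because $1\le N\le m$ whenever $\phi\ne0$.

We have $J(b+\Delta u)=J(b)$ unless $\min_k|b_k|\le\|\Delta\|\|u\|$. By (8),
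$$G(\Theta^*+\Delta)=-M\Delta+O(\|\Delta\|^2),\qquad \|F(b+\Delta u)-F(b)-\langle\phi,\Delta\rangle\|_{L^2}\le C\|\Delta\|^{3/2}. \tag{9}$$
So $\Theta^*$ attracts a neighborhood of itself when $\gamma$ is small. The openness claim follows because $G$ is continuous at matrices with no zero row.

For the expansion, note that $\mathbb E[eJu^\top/N]=0$. If $l$ is the only index with $|b_l|\le|e|$, no other neuron can reach zero. The definition of $\mu$ then gives $\mu-eJ/N=\nu^l$, where
$$\nu^l=\mathbb 1\{s_le<0,\ b_l>0\}\,\sigma\Big(\frac{|e|}{N^l+1}-b_l\Big)\Gamma^l .$$
Indeed, neuron $l$ stops short by the displayed amount, and the other active neurons share the shortfall equally. Hence $\mu-eJ/N=\sum_l\nu^l$ unless two coordinates of $b$ lie in $[-|e|,|e|]$. Both sides are $O(|e|)$, so by (8) this exception contributes $O(\tau^3)$.

Let $u'$ be $u$ minus its regression on $b_l$. It is independent of $b_l$ and has the law of $u$ given $b_l=0$. When $|b_l|\le|e|$, we have $\|u-u'\|\le C|e|$, and replacing $u$ by $u'$ changes $J^l$ only if another coordinate of $b$ is $O(|e|)$. By (8), making this replacement in $\Gamma^l$, $N^l$ and $u^\top$ changes $\mathbb E[\nu^lu^\top]$ by $O(\tau^3)$.

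It remains to integrate over $b_l$ and $e$. The density of $b_l$ is $(\sqrt{2\pi}\|\theta_l^*\|_\Lambda)^{-1}+O(|b_l|)$. Also $\int_0^A(A-b)\,db=A^2/2$ and $\mathbb E[e^2\mathbb 1\{s_le<0\}]=\tau^2/2$. Summing over $l$ gives $\tau^2B+O(\tau^3)$. ∎

*Proof of Proposition 1.* By Lemma 1, $K>0$ exactly when $B\ne0$. The $k$-th row of $B$ satisfies
$$\langle B_k,\theta_k^*\rangle=-\frac{s_k}{4\sqrt{2\pi}}\sum_{l\ne k}\frac{s_lA_{kl}}{\|\theta_l^*\|_\Lambda},\qquad A_{kl}=\mathbb E\Big[\frac{\sigma(b_k)}{N^l(N^l+1)^2}\,\Big|\,b_l=0\Big].$$
Assumption 2 gives $A_{kl}>0$. If all signs other than $s_k$ agree, the sum is nonzero. In general, $A_{kl}$ does not depend on the norms of the rows other than $k$. The sum is therefore a nonzero linear form in the reciprocals of those norms, and it vanishes only on a null set. ∎

### B.2 Proof of Theorem 1 (High-dimensional Implicit Bias)

**Step 1: Restart.** Choose a fixed $t_0$ with $\|\bar\Theta^{t_0}-\Theta^*\|\le\tau^2/2$. Restart the clock and the dual variables at $t_0$. By Lemma 5, this changes the dual variables by $o_P(1)$ in $\|\cdot\|_n$. By Lemma 5 and (3), we now have $\|\Delta^0\|\le\tau^2$ w.h.p., $\|Z^0v\|_n=o_P(1)$ and $\mathbb E_v|Z^0v|^2=o_P(1)$.

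Set $\xi_i=|Z^0v_i|+\delta$, so that $\|\xi\|_n=o_P(1)$ and $\hat{\mathbb E}[\xi T]=o_P(1)$. For fixed $a,C'>0$, w.h.p.,
$$\hat{\mathbb E}\big[T^2\mathbb 1\{\min_k|b_k|\le aT+C'\xi\}\big]\le Ca. \tag{10}$$
Indeed, only $o_P(n)$ examples have $C'\xi_i>a$, and they contribute $o_P(1)$ by Cauchy–Schwarz. For the others, use (8) and the law of large numbers.

The hypotheses of Lemma 4 hold w.h.p. by Lemma 1. All the probabilistic events used below are independent of the time index.

**Step 2: Confinement.** We prove by induction that $\|\Delta^t\|\le\tau$ and $\|\alpha^t\|_n\le1$. Suppose that this holds up to the current time. By (3), $|\zeta_i^t|\le\xi_i$. Lemma 3(a), with $\omega^t=\Delta^tu_i+\zeta_i^t$, gives
$$|\alpha_i^t|+|\alpha_i^{t+1}|+|g_i^t|+|\beta_i^t-b_i|\le C_1(\tau T_i+\xi_i) \tag{11}$$
for some $C_1\ge1$. In particular $\|\alpha^{t+1}\|_n\le C\tau\le1$. Define
$$\mathcal K=\{i:\min_k|b_{ik}|\le C_1(\tau T_i+\xi_i)\}.$$
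By (10), $\hat{\mathbb E}[T^2\mathbb 1_{\mathcal K}]\le C\tau$.

For $i\notin\mathcal K$, (11) gives $J(\beta_i^t)=J_i$. Thus $\alpha_i^t=a_i^tJ_i$, where
$$a_i^{t+1}=a_i^t+hr_i^t,\qquad r_i^t=e_i-\langle\phi_i,\Delta^t\rangle-N_ia_i^t-\langle J_i,\zeta_i^t\rangle. \tag{12}$$
For every $i$, define $q_i^t$ by (5). Define $\tilde q_i^t$ by the same recursion with input $\langle J_i,\zeta_i^t\rangle$. For each of these filters, the supremum and the oscillation of the output are at most those of the input. If $N_i\ge1$, the solution of (12) is
$$a_i^t=\big(1-(1-hN_i)^t\big)e_i/N_i-q_i^t-\tilde q_i^t .$$

Put $\chi_0^t=0$, and $\chi_j^t=1-\frac{j-1}j(1-(1-hj)^t)\in[0,1]$ for $1\le j\le m$. For every $i$ define the remainder
$$R_i^t=g_i^t+\alpha_i^t-\big(\chi_{N_i}^te_i-\langle\phi_i,\Delta^t\rangle+(N_i-1)q_i^t\big)J_i .$$
For $i\notin\mathcal K$, the solution of (12) gives
$$R_i^t=\big((N_i-1)\tilde q_i^t-\langle J_i,\zeta_i^t\rangle\big)J_i, \tag{13}$$
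so $|R_i^t|\le C\xi_i$. For $i\in\mathcal K$, (11) gives $|R_i^t|\le C(\tau T_i+\xi_i)$.

By the conservation law (2),
$$\Delta^{t+1}-\Delta^t=\gamma\big(\hat{\mathbb E}[(g^t+\alpha^t)u^\top]-\kappa(\Delta^t-\Delta^0)\big).$$
This is (4) with
$$f^t=\sum_{j=1}^m\chi_j^t\,\hat{\mathbb E}[e\phi\mathbb 1\{N=j\}]-\kappa(\Delta^t-\Delta^0)+\hat{\mathbb E}[R^tu^\top]. \tag{14}$$
The averages in the first term have mean zero, so the first two terms are $o_P(1)$ uniformly in time. The last term has norm at most $C\tau\hat{\mathbb E}[T^2\mathbb 1_{\mathcal K}]+C\hat{\mathbb E}[\xi T]\le C\tau^2$.

Lemma 4 now gives $\|\Delta^{t+1}\|\le C\tau^2\le\tau$. This closes the induction and shows that
$$\sup_t\|\Delta^t\|\le C\tau^2. \tag{15}$$

**Step 3: Convergence.** Put $\Omega=\operatorname{osc}(\Delta)$, $\Omega_i=\operatorname{osc}(\alpha_i)$ and $\Omega'=(n^{-1}\sum_i\Omega_i^2)^{1/2}$. They are finite by Step 2. By (3), $\operatorname{osc}(\zeta_i)\le\delta\Omega'$.

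Apply Lemma 3(b) to example $i$, restarted at a time $t'$ with base point $\beta_i^{t'}$. Letting $t'\to\infty$ gives
$$\Omega_i+\limsup_t|g_i^t|\le C(\Omega\|u_i\|+\delta\Omega').$$
Since $\delta=o_P(1)$, this implies $\Omega'\le C\Omega$. It also gives $\operatorname{osc}(R_i)\le C\Omega T_i$ for every $i$. For $i\notin\mathcal K$, (13) gives the better bound $\operatorname{osc}(R_i)\le C\delta\Omega$.

Each $\chi_j^t$ converges. By (14) and Lemma 4,
$$\Omega\le C\operatorname{osc}(f)\le C\big(\kappa+\delta+\hat{\mathbb E}[T^2\mathbb 1_{\mathcal K}]\big)\Omega\le C\tau\,\Omega .$$
For small $\tau_0$ this forces $\Omega=\Omega'=0$. Thus all dual variables converge, $W^t$ converges, and $g_i^t\to0$. If $\beta_i^\infty$ has a positive coordinate, then $|r_i^t|\le|g_i^t|$ for large $t$, so $r_i^\infty=0$. This proves (a).

**Step 4: Identification of the limit.** By (15), Lemma 3 applies to example $i$ with the smaller radius $\rho_i=C\tau^2T_i+\xi_i$. Let $\mathcal K'=\{i:\min_k|b_{ik}|\le\rho_i\}$. By (10), $\hat{\mathbb E}[T^2\mathbb 1_{\mathcal K'}]\le C\tau^2$.

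Write $\mu_i=\mu(b_i,e_i)$. Using Lemma 3(c) outside $\mathcal K'$ and Lemma 3(a) inside it, we get
$$|\alpha_i^\infty-\mu_i|\le C\big(\rho_i+h|e_i|+\mathbb 1_{\mathcal K'}(i)|e_i|\big). \tag{16}$$
Averaging proves the second bound in (b).

Put $Y_i=\alpha_i^\infty-\mu_i+\langle\phi_i,\Delta^\infty\rangle J_i/N_i$. For $i\in\mathcal K$, $|Y_i|$ satisfies the bound in (16). For $i\notin\mathcal K$, we have $\mu_i=e_iJ_i/N_i$, and $r_i^\infty=0$ unless $N_i=0$. Then (12) gives $|Y_i|\le\xi_i$. Hence
$$\hat{\mathbb E}[|Y|\|u\|]\le C\tau^2\hat{\mathbb E}[T^2\mathbb 1_{\mathcal K}]+C\tau\hat{\mathbb E}[T^2\mathbb 1_{\mathcal K'}]+o_P(1)\le C\tau^3 .$$

The conservation law at the limit reads
$$\kappa(\Delta^\infty-\Delta^0)=\hat{\mathbb E}[\mu u^\top]-\hat H\Delta^\infty+\hat{\mathbb E}[Yu^\top].$$
By the law of large numbers and Lemma 1, $H\Delta^\infty=\tau^2B+O(\tau^3)$ w.h.p. This completes (b).

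**Step 5: Test error.** By (3), $\mathbb E_v|Z^\infty v|^2=o_P(1)$. By (9) and (b),
$$\sqrt{\mathcal E(W^\infty)}=\langle\Delta^\infty,M\Delta^\infty\rangle^{1/2}+O(\tau^3)=\sqrt K\,\tau^2+O(\tau^3).$$
Squaring proves (c). ∎

### B.3 Proof of Proposition 2 (Interpolation)

By compactness of the unit sphere, each example has a neuron $k$ with $s_ke_i\ge0$ and $b_{ik}\ge c\|u_i\|$. By (15) and Lemma 3(d), for small $\tau_0$,
$$\beta_{ik}^\infty\ge c\|u_i\|-C(\tau^2\|u_i\|+\xi_i)\ge\tfrac c2\|u_i\|-C\xi_i .$$
Whenever this is positive, Theorem 1(a) shows that example $i$ is fit exactly. Since $\|\xi\|_n=o_P(1)$, there are $o_P(n)$ exceptions.

Under the extra hypotheses, $d_2\ge d_\infty\ge n^4$, so $h+\delta=O_P(1/n)$. Induction over the fixed number of steps before the restart gives $\xi_i\le O_P(1)(h+\delta)T_i$, uniformly in $i$. Thus $\max_i\xi_i=O_P(\sqrt{\log n}/n)$. A two-sided teacher satisfying Assumption 2 has $p\ge2$, so a union bound gives $\min_i\|u_i\|\ge n^{-2/3}$ w.h.p. There are then no exceptions. ∎

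## C Proof of Theorem 2 (Minimum-norm Solution)

**Step 1: Reduction to the head.** Let $\tilde y$ be the point nearest to $y$ in the range of $F$. The $v_i$ are linearly independent w.h.p., so $W$ minimizes the loss exactly when $F(Wx_i)=\tilde y_i$ for all $i$. Define
$$D(\Theta)^2=\hat{\mathbb E}\operatorname{dist}\big(\Theta u,F^{-1}(\tilde y)\big)^2,$$
with Euclidean distance. The function $D$ is $C$-Lipschitz w.h.p.

For a given $\Theta$, the least feasible value of $\kappa\|Z\|^2$ lies between $D(\Theta)^2/(1+\delta)$ and $D(\Theta)^2/(1-\delta)$. Since $\kappa\to0$, every fixed $\Theta$ satisfies
$$D(\Theta^{\rm mn})\le D(\Theta)+o_P(1). \tag{17}$$
Also $\kappa\|Z^{\rm mn}\|^2=O_P(1)$, so $\mathbb E_v|Z^{\rm mn}v|^2=O_P(n/d_\infty)=o_P(1)$.

**Step 2: Shrinking the teacher lowers $D$.** Let $\ell=\min\{|b_k|:s_k\varepsilon>0\}$ if $N(b)=0$ and this set is nonempty. Otherwise let $\ell=0$. Linear independence gives $\mathbb P(N(b)=0)>0$. So $\ell_0=\|\ell\|_{L^2}$ is positive, and it does not depend on $\tau$.

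Let $0\le a<1$. If $N(b)=0$, the distance from $(1-a)b$ to $F^{-1}(\tilde y)$ lies between $(1-a)\ell$ and $(1-a)\ell+|e|$. If $N(b)\ge1$, the distance from $b$ to $F^{-1}(\tilde y)$ is at most $|e|$ when $\max_kb_k\ge|e|$, and it is always at most $\|b\|+|y|$. By dominated convergence,
$$\limsup_{\tau\to0}\mathbb E\operatorname{dist}\big((1-a)b,F^{-1}(\tilde y)\big)^2\le(1-a)^2\ell_0^2+a^2\mathbb E\|b\|^2 .$$
The right side is less than $\ell_0^2$ for some small $a$. By (17), for each small $\tau$, $D(\Theta^{\rm mn})\le\ell_0-c$ w.h.p.

Let $\mathcal O$ be the finite set of matrices obtained from $\Theta^*$ by permuting rows of equal sign. On $\mathcal O$ we have $D=D(\Theta^*)\ge\ell_0-o_P(1)$. The Lipschitz bound gives $\operatorname{dist}(\Theta^{\rm mn},\mathcal O)\ge c$.

**Step 3: From parameters to risk.** It remains to show that $F(\Theta^{(j)}u)\to F(\Theta^*u)$ in $L^2$ implies $\operatorname{dist}(\Theta^{(j)},\mathcal O)\to0$. We use the classical uniqueness argument for tensors with linearly independent components. After whitening, $\Lambda=I$.

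The first and fourth Hermite coefficients of $\sigma$ are nonzero. So, with $P_k=\theta_k\theta_k^\top/\|\theta_k\|^2$, both
$$\sum_ks_k\theta_k\qquad\text{and}\qquad\sum_ks_k\|\theta_k\|\,P_k\otimes P_k$$
converge to their values at the teacher. View the second as an operator on symmetric matrices. Its limit has rank $m$ and range $\mathcal S=\operatorname{span}\{P_l^*\}$. For large $j$, the $P_k$ are therefore linearly independent, and their span converges to $\mathcal S$.

In a basis extending the teacher rows, $\mathcal S$ consists of diagonal matrices. Its only rank-one elements are the multiples of the $P_l^*$. It contains no matrix $\theta_l^*w^\top+w\theta_l^{*\top}$ with $0\ne w\perp\theta_l^*$. Along a subsequence, each $P_k$ thus converges to some $P_l^*$. No two have the same limit, since their normalized difference would accumulate at a matrix of the excluded form.

The coefficients $s_k\|\theta_k\|$ now converge as well. After a permutation preserving the signs, $\theta_k\to\pm\theta_k^*$ for every $k$. The convergence of $\sum_ks_k\theta_k$ and linear independence force every sign to be $+$. ∎

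## D Proof of Theorem 3 (Every Noise Level)

In this section the constants depend only on $\tau$. Write $\Theta=(c_1,-c_2)^\top$. The arc-cosine formula (Cho and Saul, 2009) states that $\mathbb E[\sigma(X)\sigma(Y)]=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/(2\pi)$ for standard jointly Gaussian $X,Y$ with correlation $\cos\vartheta$. Taking $\vartheta=\arctan\tau$ gives
$$c_\tau=2\,\mathbb E[\sigma(y)\sigma(u)].$$

**Step 1: Restart and decoupling.** The first population step increases each $c_k$ by $\frac\gamma2(1-a_k)$ with $|a_k|\le\gamma/4$, so both enter $(0,1)$. Afterwards each follows $c\mapsto c+\frac\gamma2(1-c)$. By Lemma 5, we may restart at a fixed time with $c_k^0\in[3/4,1]$ w.h.p. and $\|Z^0v\|_n=o_P(1)$.

We prove by induction that
$$c_0/2\le c_k^t\le c_\tau+1,\qquad\|\alpha^t\|_n\le C_*, \tag{18}$$
where $c_0\le1/4$ is chosen below. Assume (18) up to the current time, and put $\xi_i=|Z^0v_i|+C_*\delta$. Lemma 3(a), with base point $0$, gives
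$$|\alpha_i^t|+|\alpha_i^{t+1}|+|g_i^t|\le L_i:=C(|y_i|+|u_i|+\xi_i).$$
For large $C_*$ this propagates the second bound in (18). It also gives $|c_k^{t+1}-c_k^t|\le C\gamma$ and $\|\alpha^t\|_n\le Cht$. By Cauchy–Schwarz, we may discard any $o_P(n)$ examples from the averages below, at a cost $o_P(1)$ uniform in time.

Discard the examples with $\xi_i\ge c_0|u_i|/4$. Among the others, the second neuron is never active when $u_i>0$, and the first is never active when $u_i<0$. By symmetry it suffices to treat the first neuron.

Write $c=c_1$, and let $\alpha_i,g_i,\zeta_i$ denote first coordinates. Let $\langle a\rangle=n^{-1}\sum a_iu_i$, summed over the retained examples with $u_i>0$. For these examples,
$$g_i^t=(y_i-\beta_i^t)\mathbb 1\{\beta_i^t>0\},\qquad\beta_i^t=c^tu_i+\alpha_i^t+\zeta_i^t .$$
Put $\alpha_i^\dagger=\sigma(y_i)-c_\tau u_i$. The GD update, the conservation law and the law of large numbers give
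$$c^{t+1}=c^t+\gamma(\langle g^t\rangle+o_P(1)),\qquad\langle\alpha^t\rangle=o_P(1),\qquad\langle\alpha^\dagger\rangle=o_P(1). \tag{19}$$

**Step 2: Upper bound.** Whether or not example $i$ is active, $g_i^t+\alpha_i^t\le\sigma(y_i)-c^tu_i+\xi_i$. By (19), $\langle g^t\rangle\le(c_\tau-c^t)/2+o_P(1)$. Since $c^0\le c_\tau$, iteration gives
$$c^{t+1}\le c_\tau+\iota, \tag{20}$$
where $0\le\iota=o_P(1)$ does not depend on $t$.

**Step 3: A restoring force.** Put $\xi_i'=\xi_i+\iota u_i+hL_i$. We claim that $\alpha_i^t\ge\min\{0,\alpha_i^\dagger-\xi_i'\}$. If $y_i>0$, an active update is a convex combination of $\alpha_i^t$ and $y_i-c^tu_i-\zeta_i^t\ge\alpha_i^\dagger-\xi_i'$. If $y_i<0$, an update requires $\alpha_i^t>-c^tu_i-\xi_i$ and has size at most $hL_i$. This proves the claim.

Discard also the $o_P(n)$ examples with $0<\alpha_i^\dagger\le\xi_i'$. A retained example with $\alpha_i^\dagger>0$ has $\alpha_i^t\ge0$, so it is always active. One with $\alpha_i^\dagger\le0$ has $\alpha_i^\dagger-\alpha_i^t\le\xi_i'$. In all cases,
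$$g_i^t\mathbb 1\{y_i>0\}\ge\alpha_i^\dagger-\alpha_i^t+(c_\tau-c^t)u_i\mathbb 1\{\alpha_i^\dagger>0\}-\xi_i' .$$
Let $\nu_0=\mathbb E[u^2\mathbb 1\{y>c_\tau u>0\}]>0$ and $P^t=\langle|g^t|\mathbb 1\{y<0\}\rangle$. Averaging and using (19),
$$\langle g^t\rangle\ge\nu_0(c_\tau-c^t)-P^t-o_P(1). \tag{21}$$

**Step 4: The lower bound in (18).** Apply Lemma 5 on the set where both $c_k\in[3/4,c_\tau+1]$, with tolerance $1/8$. Since $\|\alpha^t\|_n\le Cht$, there is $a>0$, depending only on $\tau$, such that for $ht\le a$,
$$c^{t+1}\ge c^t+\gamma\big(\tfrac12(1-c^t)-\tfrac18\big)\ge\tfrac34 .$$

Suppose now that $c^t\le c_0$, so that $ht>a$. Consider an example with $y_i<0$ that is active at time $t$. Its dual variable is nonincreasing. For every $t'\le a/h$,
$$\beta_i^{t'}\ge\beta_i^t+u_i/2-2\xi_i>0 .$$
Each of those steps lowered $\alpha_i$ by at least $h|y_i|$, so $\alpha_i^t\le-a|y_i|$. Activity at time $t$ then gives $a|y_i|\le2c_0u_i$, and hence $|g_i^t|\le2c_0(1+1/a)u_i$.

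It follows that $P^t\le c_0(1+1/a)+o_P(1)$. Choose $c_0$ with $c_0(1+1/a)\le\nu_0/2$. By (19) and (21), $c^{t+1}\ge c^t$ whenever $c^t\le c_0$. If instead $c^t>c_0$, then $c^{t+1}\ge c_0-C\gamma\ge c_0/2$ for small $\gamma_0$. With (20), this closes the induction.

**Step 5: Late iterates.** Each activation of a retained example with $y_i<0<u_i$ lowers $\alpha_i$ by at least $h|y_i|$. Since $\alpha_i$ is bounded and nonincreasing, this happens finitely often. Thus $P^t=0$ for all large $t$. Now (19) and (21) give $\liminf_tc^t\ge c_\tau-o_P(1)$, and (20) gives the matching upper bound.

Finally, $F(c_\tau\Theta^*u)=c_\tau u$, and by (3) the tail contributes $o_P(1)$ to the test prediction in $L^2$. The limiting excess risk is therefore $(c_\tau-1)^2=(\tau-\arctan\tau)^2/\pi^2$. ∎
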